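\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ind}{\mathbf{1}}

\title{\textbf{Sampling plans that admit unbiased estimation in the group testing problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:} Haber, Malinovsky and Albert showed that a prevalence can be estimated without bias from pools of size $k\ge2$ by sampling until a fixed number of negatives, but not by a finite plan or by sampling until a fixed number of positives. They asked for a description of all plans that admit an unbiased estimator. We give one. Let $d_x$ be the least number of negative pools with which a plan can reach $x$ positive pools. An unbiased estimator exists if and only if $\liminf d_x/x=0$. It can be chosen with finite variance if and only if $d_x/x\to0$, with bounded mean square error if and only if $\sup d_x\le2/k$, and with values in $[0,1]$ if and only if $d_x\equiv0$. We also settle existence and finite variance for tests with known error rates. When sensitivity is imperfect, the known unbiased estimator has infinite variance over a range of prevalences, and we give a plan under which all moments are finite at every prevalence.

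\medskip\noindent\textbf{Keywords:} Binomial sampling plans; finite variance; group testing; misclassification; unbiased estimation.

\medskip\noindent\textbf{Subject Classifications:} 62F10; 62K05; 62L12.}

\section{Introduction}

Pooling of specimens goes back to Dorfman (1943), whose aim was to identify infected individuals with few tests. The same device is used to estimate the prevalence $p$ of a trait when the status of each individual is of no interest, as in the studies of disease transmission by Gibbs and Gower (1960) and Thompson (1962). A pool of size $k$ is negative with probability $(1-p)^k$, so the task is to estimate the $k$th root of a Bernoulli parameter.

The maximum likelihood estimator of this root is biased, and much effort has gone into correcting it. For a fixed number of pools, see Burrows (1987) and Hepworth and Biggerstaff (2017). For sampling until a fixed number of positive pools, see Pritchard and Tebbs (2011) and Hepworth (2019).

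Haber, Malinovsky and Albert (2018) asked when the bias can be removed entirely. They showed that this is impossible under every finite plan. Using a theorem of DeGroot (1959), they also showed that it is impossible when sampling until $c$ positives and possible when sampling until $c$ negatives. They left open the problem of determining all plans under which it is possible. Haber and Malinovsky (2020) extended the estimator for the last design to tests with known error rates, and showed that with testing errors no plan has an unbiased estimator confined to the parameter space.

The closest general result concerns the reciprocal of a Bernoulli parameter. Following Gupta (1967) and Sinha and Sinha (1975), Sinha and Bose (1985) characterized the plans under which the reciprocal is estimable; see also the review by Sinha and Sinha (1992). Uniqueness of unbiased estimators was studied by Lehmann and Stein (1950). For fractional powers, particular randomized schemes were given by Banerjee and Sinha (1979) and Mendo (2019). These two papers design a stopping rule for the target, whereas our question is what can be done under a given rule.

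In this paper we solve the problem of Haber et al. (2018). Since an unbiased estimator may be of little use if it is very variable, we also determine the plans under which it can have finite variance, bounded mean square error (MSE), or values in $[0,1]$. All four answers are read from one integer sequence attached to the plan. We then characterize existence and finite variance in the presence of misclassification, and apply the results to specific designs. The existence criterion is the counterpart of the theorem of Sinha and Bose, and the ideas of using the limiting slope of a plan and a staircase of points inside it should be credited to that line of work. We know of no earlier counterpart to the criteria for finite variance and bounded MSE.

\section{Binomial sampling plans}

We use the framework of Girshick, Mosteller and Savage (1946). A walk on the nonnegative integer lattice starts at the origin. A positive test, which has probability $\theta$, moves it one unit to the right, and a negative test moves it one unit up. A plan $S$ stops the walk on its first visit to a set $B_S$ of boundary points. We write $(X,Y)$ for the final point and $N=X+Y$ for the number of tests, with $N=\infty$ if the walk never stops.

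Let $K(u,v)$ be the number of paths from $u$ to $v$ that contain no boundary point other than possibly $v$, and put $K(v)=K((0,0),v)$. For $v=(x,y)$,
\begin{equation}\label{eq:visit}
P_\theta(\text{the walk visits }v)=K(v)\,\theta^x(1-\theta)^y.
\end{equation}
The point $v$ is \emph{accessible} if $K(v)\ge1$. Inaccessible boundary points play no role and are discarded. Define
\[
d_x=\min\{y:(x,y)\text{ is accessible}\},\qquad d_\infty=\sup_x d_x,
\]
with $\min\emptyset=\infty$. Then $d_0=0$, and $d_x$ is nondecreasing because a path to column $x+1$ passes through column $x$. The condition $d_\infty=0$ says that the plan never stops before the first negative test.

An estimator is a real function $\hat p$ on $B_S$. It is \emph{unbiased} if, for every $p\in(0,1)$, it is integrable with mean $p$. It is \emph{proper} if its values lie in $[0,1]$. Nothing is gained by using the order of the outcomes. Indeed, the $K(\gamma)$ paths ending at $\gamma\in B_S$ are equally likely. Averaging a function of the path over them preserves its mean and any upper or lower bound on it, and does not increase its variance or its absolute moments of order $s\ge1$.

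\section{Models}

Individuals carry the trait independently with probability $p\in(0,1)$ and are tested in disjoint pools of a fixed size $k\ge2$. Put $q=1-p$ and $\xi=1/k$. The test has known sensitivity $\pi_1$ and specificity $\pi_0$, with $\nu=\pi_0+\pi_1-1>0$. Pools then test positive independently with probability
\[
\theta=\pi_1-\nu q^k\in(1-\pi_0,\pi_1).
\]
Perfect testing is the case $\pi_0=\pi_1=1$. Solving for $p$ gives
\begin{equation}\label{eq:h}
p=h(\theta)=1-\Big(\frac{\pi_1-\theta}{\nu}\Big)^{\xi}=\sum_{m=0}^\infty h_m\theta^m .
\end{equation}
By the binomial series, $h_m>0$ for $m\ge1$ and $h_m^{1/m}\to1/\pi_1$. If $\pi_0=1$ then $h_0=0$, and under perfect testing $\sum_m h_m=1$.

Throughout, plans are assumed to be \emph{closed}, meaning that $N<\infty$ almost surely for every $p\in(0,1)$. Our theorems apply to all such plans. The following will serve as examples, with $n$ and $c$ denoting positive integers.

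\subsection{Models (a), (b) and (c) - fixed and inverse sampling}
As in Haber et al. (2018), model (a) stops when $N=n$, model (b) when $X=c$, and model (c) when $Y=c$. Under (a), (b) and every plan with bounded $N$, we have $d_x=\infty$ for large $x$. Under (c), $d_\infty=0$.

\subsection{Model (d) - fixed sampling with continuation}
Test $n$ pools and stop, unless all are positive, in which case continue until the first negative. This is a variant of the proposal of Kerr (1971) to sample again after an extreme outcome. Here $d_\infty=0$ and $\E(N)=n+\theta^n/(1-\theta)$.

\subsection{Model (e) - inverse sampling adjusted for sensitivity}
Stop as soon as $Y\ge c+(1-\pi_1)N$. The second term is the number of negatives to be expected if every pool contained the trait. Again $d_\infty=0$, and for $\pi_1=1$ this is model (c). The steps of $Y-(1-\pi_1)N$ are bounded and have mean $\nu q^k>0$. Hence the plan is closed, and Wald's identity gives $c\le\nu q^k\,\E(N)\le c+1$.

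\subsection{Model (f) - staircase sampling}
Given integers $0=u_0\le u_1\le\cdots$, continue as long as the current point $(x,y)$ satisfies $u_x\le y\le u_{x+1}$. These points form a single path, so $P_\theta(N>n)\le\max(\theta,1-\theta)^n$ and the plan is closed. Here $d_{x+1}=u_x$.

\section{Unbiased estimation with perfect tests}

Our main result is the following. Proofs of all results are in the Appendix.

\begin{theorem}\label{thm:main}
Suppose that testing is perfect, and let $S$ be any closed plan.
\begin{enumerate}
\item[(i)] An unbiased estimator of $p$ exists if and only if $\liminf_{x\to\infty}d_x/x=0$.
\item[(ii)] An unbiased estimator with finite variance for every $p$ exists if and only if $\lim_{x\to\infty}d_x/x=0$.
\item[(iii)] An unbiased estimator with $\sup_p\MSE_p(\hat p)<\infty$ exists if and only if $d_\infty\le2/k$.
\item[(iv)] A proper unbiased estimator exists if and only if $d_\infty=0$. If $d_\infty>0$, no unbiased estimator is bounded.
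\end{enumerate}
\end{theorem}

Part (i) contains the existence and nonexistence results of Haber et al. (2018). Since $1-p=(1-\theta)^{1/k}$, interchanging the two axes turns it into the characterization of the plans for $\theta^{1/k}$ that they asked for.

Part (iii) comes from the following theorem, which gives the best possible order of the MSE as $p\to1$.

\begin{theorem}\label{thm:rate}
Suppose that testing is perfect, and let $j$ be a positive integer. If $d_\infty\ge j$, then every unbiased estimator is unbounded and satisfies
\[
\liminf_{q\to0}\ q^{jk-2}\,\MSE_p(\hat p)>0 .
\]
If $d_\infty=j$, then there are an unbiased estimator and a constant $C$ such that $\MSE_p(\hat p)\le Cq^{2-jk}$ for all $p$.
\end{theorem}

Model (f) separates the conditions. If $u_x$, $x\ge1$, is the largest factorial not exceeding $x$, unbiased estimators exist, but each has infinite variance for some $p$. If $u_x=\lfloor\sqrt x\rfloor$, finite variance is attainable, but the MSE must grow faster than every power of $1/q$. If $u_x=\min(x,1)$ and $k=2$, bounded MSE is attainable, but no unbiased estimator is proper.

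The last plan stops if the first pool is positive and otherwise waits for a second negative, so $\E(N)=2$ for all $p$. On the other hand, $d_\infty=0$ forces $\E(N)\ge q^{-k}$. Thus there is a plan and an unbiased estimator with both $\E(N)$ and the MSE bounded in $p$ if and only if $k=2$.

\section{Unbiased estimation with misclassification}

We now allow any $\pi_0,\pi_1\le1$ with $\nu>0$, and put
\[
\lambda=\frac{1-\pi_1}{\pi_1}.
\]
This is the long-run ratio of negative to positive tests when $p=1$.

\begin{theorem}\label{thm:exist}
A closed plan admits an unbiased estimator of $p$ if and only if $\liminf_{x\to\infty}d_x/x\le\lambda$. If in addition $\pi_0=1$, the estimator can be taken nonnegative.
\end{theorem}

When $\pi_1<1$, finite variance is no longer decided by $d_x$. It depends on how long the plan runs at the limiting value $\theta=\pi_1$, where it need not stop at all.

\begin{theorem}\label{thm:mom}
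For a closed plan the following are equivalent.
\begin{enumerate}
\item[(i)] There are $s>1$ and an unbiased estimator with $\E|\hat p|^s<\infty$ for Lebesgue almost every $p$.
\item[(ii)] There is an unbiased estimator with finite moments of all orders for every $p$.
\item[(iii)] Either $\pi_1=1$ and $d_x/x\to0$, or $\pi_1<1$ and $P_{\pi_1}(N\ge n)^{1/n}\to1$.
\end{enumerate}
\end{theorem}

Neither criterion involves the specificity. The necessity of (iii) rests on the next lemma.

\begin{lemma}\label{lem:tail}
Suppose there are $\delta,\rho\in(0,1)$ and infinitely many $n$ such that $P_\theta(N\ge n)\le\rho^n$ whenever $0<q\le\delta$. Then, for every unbiased $\hat p$ and every $s>1$, we have $\E|\hat p|^s=\infty$ on a set of $p$ of positive measure.
\end{lemma}

Nacu and Peres (2005) showed that a $\{0,1\}$-valued output of a stopping rule with exponential tails has an analytic mean. In Lemma \ref{lem:tail} the tail is small only along a subsequence, and no uniformity in $p$ is assumed of the moments. We therefore argue through polynomial approximation along that subsequence, in the manner of Bernstein's theory of quasi-analytic functions.

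\section{Construction of unbiased estimators}

Choose one accessible point $v_x=(x,y_x)$ in each column, and let $I_x$ be the indicator that the walk visits $v_x$. Suppose that
\begin{equation}\label{eq:series}
g(\theta)=\sum_{x=0}^\infty b_x\,\theta^x(1-\theta)^{y_x}
\end{equation}
with absolute convergence. By \eqref{eq:visit}, the first of the following statistics is integrable with mean $g(\theta)$, and hence so is the second, which is its average over the paths to $\gamma$:
\begin{equation}\label{eq:est}
T=\sum_{x}\frac{b_x}{K(v_x)}I_x,\qquad
\hat g(\gamma)=\frac1{K(\gamma)}\sum_x b_xK(v_x,\gamma).
\end{equation}
Each term of $\hat g$ is a path-counting estimator of Girshick et al. (1946). What has to be found is a convergent expansion \eqref{eq:series}, together with bounds on its coefficients.

For $g(\theta)=\sum_m a_m\theta^m$, matching powers of $\theta$ leads to the recursion
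\begin{equation}\label{eq:b}
b_x=a_x-\sum_{i<x}(-1)^{x-i}\binom{y_i}{x-i}b_i .
\end{equation}
Equivalently, $b_x$ is the coefficient of $\theta^x$ in the remainder
\[
R_x(\theta)=g(\theta)-\sum_{i<x}b_i\theta^i(1-\theta)^{y_i},
\]
which has no terms of degree below $x$. The next lemma allows the heights $y_x$ to decrease, which is needed for Theorem \ref{thm:mom}.

\begin{lemma}\label{lem:exp}
Let $y_0,y_1,\ldots$ be nonnegative integers, and put $V_x=\sum_{i=1}^x(y_{i-1}-y_i)^+$. Let $0<r<1$, $\kappa=(1+r)/(1-r)$ and $A=\sum_m|a_m|r^m<\infty$. Then, for all $x$ and $0\le\theta\le r$,
\[
|b_x|\le\frac{A\kappa^{V_x}}{r^x(1-r)^{y_x}},\qquad
|R_x(\theta)|\le A\kappa^{V_x}\Big(\frac\theta r\Big)^x\Big(\frac{1-\theta}{1-r}\Big)^{y_x}.
\]
If all $a_m\ge0$ and $y_x$ is nondecreasing, then all $b_x\ge0$.
\end{lemma}

The proof of Theorem \ref{thm:exist} shows that \eqref{eq:est} and \eqref{eq:b}, with $g=h$ and $y_x=d_x$, give an unbiased estimator whenever one exists. For $d_\infty=0$ it takes the form
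\begin{equation}\label{eq:axis}
\hat p(\gamma)=\frac1{K(\gamma)}\sum_x h_x\,K((x,0),\gamma).
\end{equation}

\section{Estimators under models (c), (d) and (e)}

\subsection{Perfect tests}
By Theorem \ref{thm:main}(iv), a plan that always tests at least $n$ pools admits a proper unbiased estimator exactly when it never stops earlier than model (d). Thus (d) is the smallest extension of the fixed design with this property.

\begin{proposition}\label{prop:d}
With perfect tests, a proper unbiased estimator under model (d) is
\[
\hat p_{(d)}=\begin{cases}
1-\prod_{i=Y+1}^{n}\left(1-\frac1{ki}\right),& N=n,\\[4pt]
1-\prod_{i=1}^{N-1}\left(1-\frac1{ki}\right),& N>n.
\end{cases}
\]
\end{proposition}

The extra cost can be very small. For $n=25$, $k=10$ and $p=0.1$, the expected number of tests beyond the first 25 is below $10^{-4}$.

\subsection{Imperfect sensitivity}

\begin{proposition}\label{prop:e}
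Let $\pi_1<1$. Under each of models (c) and (e), \eqref{eq:axis} is the only unbiased estimator of $p$. Under (c), its variance is finite when $\theta<\pi_1^2$ and infinite when $\theta>\pi_1^2$. Under (e), it has finite moments of all orders for every $p$.
\end{proposition}

Under (c) this is the estimator of Haber and Malinovsky (2020). With $\pi_0=1$, $\pi_1=0.9$ and $k=20$, for example, its variance is infinite as soon as $q^{20}<0.1$, and so for all $p\ge0.11$. Tilting the stopping line as in model (e) removes this defect.

\section{Discussion}

With perfect tests, the availability of an unbiased estimator depends only on how few negatives a plan can see during a long sequence of tests. Existence asks little of the plan. Values in $[0,1]$, or bounded MSE when $k\ge3$, require that it always wait for one negative. Full inverse sampling is not needed for this, since model (d) meets the requirement and coincides with the fixed design unless every pool is positive.

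With imperfect sensitivity, finite variance at every prevalence requires the sample size to have a tail heavier than any exponential at $p=1$. This excludes models (c) and (d), and model (e) is a simple replacement.

Our results concern nonrandomized plans, as in Haber et al. (2018). The restriction matters for Theorem \ref{thm:main}(iv): the randomized rule of Mendo (2019) may stop before the first negative, and yields a $\{0,1\}$-valued unbiased estimator with $\E(N)=q^{1-k}$. We have not characterized the plans with bounded MSE when $\pi_1<1$, nor treated plans that vary the pool size.

\appendix
\section{Proofs}

We write $\omega(\theta)=\theta(1-\theta)^\lambda$, with $\omega(\theta)=\theta$ if $\lambda=0$. This function is continuous and strictly increasing on $[0,\pi_1]$, because $\pi_1=1/(1+\lambda)$.

\subsection{Proof of Lemma \ref{lem:exp}}
For an integer $j\ge0$ and a polynomial $U(\theta)=\sum_y\mu_y(1-\theta)^y$, define
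\[
w_j(y)=(1-r)^{\min(y,j)}(1+r)^{(y-j)^+},\qquad \|U\|_j=\sum_y|\mu_y|w_j(y),
\]
and let $\Delta_j$ be the linear map given by $\Delta_jU(\theta)=\{U(\theta)-U(0)(1-\theta)^j\}/\theta$. We claim that
\begin{align}
\|U\|_{j'}&\le\kappa^{(j-j')^+}\|U\|_j,\label{eq:n1}\\
|U(\theta)|&\le\Big(\frac{1-\theta}{1-r}\Big)^j\|U\|_j\qquad(0\le\theta\le r),\label{eq:n2}\\
r\|\Delta_jU\|_j&\le\|U\|_j.\label{eq:n3}
\end{align}
It suffices to check these for $U=(1-\theta)^y$. The first follows from $w_j(y)=(1+r)^y\kappa^{-\min(y,j)}$. The second follows from $(1-\theta)/(1-r)\ge1$ if $y\le j$, and from $(1-\theta)^y\le(1-\theta)^j$ if $y>j$. For the third,
\begin{equation}\label{eq:delta}
\Delta_j(1-\theta)^y=\begin{cases}\ \ \sum_{i=y}^{j-1}(1-\theta)^i,&y\le j,\\[2pt]-\sum_{i=j}^{y-1}(1-\theta)^i,&y>j,\end{cases}
\end{equation}
and in both cases a geometric sum gives $r\|\Delta_j(1-\theta)^y\|_j=w_j(y)-(1-r)^j$.

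Now set $U_0=a_0$ and $U_{x+1}=\Delta_{y_x}U_x+a_{x+1}$. Induction on $x$ shows that
\begin{equation}\label{eq:RU}
R_x(\theta)=\theta^xU_x(\theta)+\sum_{m>x}a_m\theta^m,\qquad b_x=U_x(0).
\end{equation}
Let $W_x=r^x\|U_x\|_{y_x}$. Since $\|1\|_j=1$, inequalities \eqref{eq:n1} and \eqref{eq:n3} give
\[
W_{x+1}\le\kappa^{(y_x-y_{x+1})^+}W_x+|a_{x+1}|r^{x+1},
\]
and therefore $W_x\le\kappa^{V_x}\sum_{m\le x}|a_m|r^m$. The bound on $b_x$ follows from \eqref{eq:n2} at $\theta=0$. The bound on $R_x$ follows from \eqref{eq:n2} and \eqref{eq:RU}, using $\theta^m\le(\theta/r)^xr^m$ for $m>x$.

Finally, suppose all $a_m\ge0$ and $y_x$ is nondecreasing. By induction and the first case of \eqref{eq:delta}, $U_x$ is a nonnegative combination of the powers $(1-\theta)^y$ with $y\le y_x$. Hence $b_x=U_x(0)\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:exist}}
\emph{Sufficiency.} Suppose $\liminf d_x/x\le\lambda$, so that every $d_x$ is finite. Apply Lemma \ref{lem:exp} with $g=h$ and $y_x=d_x$, for which $V_x=0$. Since $d_0=0$, we have $b_0=h_0$, and the other $b_x$ are unchanged if $h$ is replaced by $h-h_0$. Thus $b_x\ge0$ for $x\ge1$.

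Fix $0<\theta<r<\pi_1$. Along a subsequence on which $d_x\le\lambda x+o(x)$, the lemma gives
\[
|R_x(\theta)|\le\{\omega(\theta)/\omega(r)\}^xe^{o(x)}\longrightarrow0.
\]
The partial sums of \eqref{eq:series} are nondecreasing, so the whole series converges to $h(\theta)$, and does so absolutely. Hence \eqref{eq:est} is unbiased. It is nonnegative when $h_0=0$, which holds if $\pi_0=1$.

\emph{Necessity.} Suppose $\liminf d_x/x>\lambda$. Then there are finite $\lambda'>\lambda$ and $x_0$ such that every accessible point satisfies $y\ge\lambda'(x-x_0)$. Choose $r$ with
\[
\max\{1-\pi_0,\ 1/(1+\lambda')\}<r<\pi_1 .
\]
The function $z(1-z)^{\lambda'}$ is strictly decreasing on $[r,1]$. So for small $\varepsilon>0$ the number $\beta=(1-\pi_1+\varepsilon)/(1-r)$ satisfies $0<\beta<1$ and $(\pi_1+\varepsilon)\beta^{\lambda'}\le r$. For complex $z$ with $|z-\pi_1|\le\varepsilon$ and accessible $(x,y)$, it follows that
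\[
\frac{|z^x(1-z)^y|}{r^x(1-r)^y}\le\Big(\frac{\pi_1+\varepsilon}{r}\Big)^x\beta^{\lambda'(x-x_0)}\le\beta^{-\lambda'x_0}.
\]
An unbiased $\hat p$ is integrable at $\theta=r$. Therefore the series
\[
\sum_{\gamma=(x,y)\in B_S}\hat p(\gamma)K(\gamma)z^x(1-z)^y
\]
converges uniformly on this disc, and its sum is analytic at $\pi_1$. The sum equals $h(z)$ for real $z$ just below $\pi_1$. This is impossible, since $h'(\theta)\to\infty$ as $\theta\uparrow\pi_1$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}
We use two classical inequalities for a real polynomial $Q$ of degree at most $m$ (Borwein and Erd\'elyi, 1995, Section 5.1). Markov's inequality gives $|Q'(0)|\le(2m^2/\delta)\max_{[0,\delta]}|Q|$. The Remez inequality states that if $0<\eta<1$ and $|Q|\le1$ on a subset of $[0,\delta]$ of measure at least $(1-\eta)\delta$, then
\[
\max_{[0,\delta]}|Q|\le\mathcal T_m\Big(\frac{1+\eta}{1-\eta}\Big)\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^m,
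\]
where $\mathcal T_m$ is the Chebyshev polynomial.

Let $\hat q=1-\hat p$, and suppose that $\E|\hat q|^s<\infty$ for almost every $q\in(0,\delta)$. Choose $\eta$ so small that
\[
\sigma=\rho^{1-1/s}\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^k<1 .
\]
Then choose $M$ such that the measurable set $H=\{q\in(0,\delta):\E|\hat q|^s\le M^s\}$ has measure at least $(1-\eta)\delta$. Put
\[
Q_n(q)=q-\E[\hat q\,\ind_{\{N<n\}}].
\]
The expectation is a polynomial in $\theta$, and hence in $q^k$, of degree less than $n$. So $Q_n$ is a polynomial of degree at most $kn$, and $Q_n'(0)=1$ because $k\ge2$.

By unbiasedness, $Q_n(q)=\E[\hat q\,\ind_{\{N\ge n\}}]$ for $q\in(0,1)$. For the values of $n$ in the hypothesis, H\"older's inequality gives $|Q_n|\le M\rho^{n(1-1/s)}$ on $H$. The two polynomial inequalities now yield
\[
1=Q_n'(0)\le\frac{2k^2n^2}{\delta}M\sigma^n
\]
for infinitely many $n$, a contradiction. \qed

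\subsection{Proof of Theorem \ref{thm:mom}}
Clearly (ii) implies (i).

\emph{(i) implies (iii).} We show that Lemma \ref{lem:tail} applies when (iii) fails.

Let $\pi_1=1$. There is $\varepsilon\in(0,1)$ such that $d_n\ge\varepsilon n$ for infinitely many $n$. For such $n$, every accessible point with $x+y=2n$ has $y\ge\varepsilon n$: either $x\ge n$ and $y\ge d_n$, or $x<n$ and $y>n$. There are $4^n$ paths of length $2n$, and $1-\theta\le q^k$. Hence $P_\theta(N\ge2n)\le4^nq^{k\varepsilon n}\le2^{-2n}$ whenever $q^{k\varepsilon}\le1/16$.

Let $\pi_1<1$. There is $\rho\in(0,1)$ such that $P_{\pi_1}(N\ge n)\le\rho^{2n}$ for infinitely many $n$. Choose $\delta\in(0,1)$ so that $(1-\theta)/(1-\pi_1)\le1/\rho$ for $q\le\delta$. For such $q$, each path of length $n$ is at most $\rho^{-n}$ times as likely under $\theta$ as under $\pi_1$. Hence $P_\theta(N\ge n)\le\rho^n$ for the same $n$.

\emph{(iii) implies (ii).} We first find accessible points $v_x=(x,y_x)$ such that
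\begin{equation}\label{eq:good}
y_x=\lambda x+o(x),\qquad V_x=o(x),\qquad K(v_x)\ge\omega(\pi_1)^{-x}e^{-o(x)}.
\end{equation}
If $\pi_1=1$, then $\lambda=0$ and $\omega(\pi_1)=1$, and we take $y_x=d_x$.

Suppose $\pi_1<1$. Let $\psi(x,y)$ be the probability \eqref{eq:visit} at $\theta=\pi_1$, with $\psi=0$ outside the quadrant. Away from the origin,
\[
\psi(x,y)\le\pi_1\psi(x-1,y)+(1-\pi_1)\psi(x,y-1),
\]
so $\psi$ is at least as large at one of the two preceding points. Put
\[
n_j=\lceil2^{j+2}/\pi_1\rceil,\qquad \eta_j=P_{\pi_1}(N\ge n_j)/(n_j+1).
\]
By (iii), $\eta_j>0$ and $\log(1/\eta_j)=o(2^j)$. The values of $\psi$ on the line $x+y=n_j$ sum to $P_{\pi_1}(N\ge n_j)$, so one of them is at least $\eta_j$. Tracing backwards from that point gives a monotone lattice path $\Gamma_j$ from the origin to this line on which $\psi\ge\eta_j$. In particular, all points of $\Gamma_j$ are accessible.

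For $x+y=n\ge1$, $\psi(x,y)$ is at most the probability that a $\mathrm{Bin}(n,\pi_1)$ variable equals $x$. By the inequality of Hoeffding (1963), this is at most $\exp\{-2(x-\pi_1n)^2/n\}$. Since $x-\pi_1n=\pi_1(\lambda x-y)$, every point of $\Gamma_j$ satisfies
\begin{equation}\label{eq:tube}
|y-\lambda x|\le e_j,\qquad\text{where } e_j=\pi_1^{-1}\sqrt{n_j\log(1/\eta_j)/2}=o(2^j).
\end{equation}
The endpoint of $\Gamma_j$ therefore has $x\ge\pi_1n_j-e_j\ge2^{j+1}$ for all $j\ge j_0$, say.

For $j\ge j_0$ and $2^j\le x<2^{j+1}$, let $v_x$ be the lowest point of $\Gamma_j$ in column $x$. For $x<2^{j_0}$, use $\Gamma_{j_0}$ in the same way. Then $y_x=\lambda x+o(x)$ by \eqref{eq:tube}. The sequence $y_x$ can decrease only between $x=2^j-1$ and $x=2^j$ with $j>j_0$, and there by at most $e_{j-1}+e_j=o(2^j)$. Summing over $2^j\le x$ gives $V_x=o(x)$. Finally, $\psi(v_x)\ge e^{-o(x)}$ and $K(v_x)=\psi(v_x)\pi_1^{-x}(1-\pi_1)^{-y_x}$. This proves \eqref{eq:good}.

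In either case, apply Lemma \ref{lem:exp} to $g=h$ and these $y_x$. For fixed $0<\theta<r<\pi_1$ it gives
\[
|b_x|\le\omega(r)^{-x}e^{o(x)},\qquad |R_x(\theta)|\le\{\omega(\theta)/\omega(r)\}^xe^{o(x)}.
\]
So \eqref{eq:series} converges to $h(\theta)$, and letting $r\uparrow\pi_1$ shows that $\limsup|b_x|^{1/x}\le1/\omega(\pi_1)$. For any $s\ge1$, the $L^s(P_\theta)$ norm of the $x$th term of $T$ in \eqref{eq:est} is
\[
|b_x|\,K(v_x)^{-(1-1/s)}\{\theta^x(1-\theta)^{y_x}\}^{1/s}\le\{\omega(\theta)/\omega(\pi_1)\}^{x/s}e^{o(x)},
\]
by \eqref{eq:good}. These norms are summable. Taking $s=1$ shows that $T$ is unbiased, and Minkowski's inequality shows that all its moments are finite. The same then holds for its average over paths. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
Write $t=1-\theta=q^k$.

\emph{Lower bound.} Choose $x_0$ such that $d_x\ge j$ for $x\ge x_0$. Every accessible point with $y<j$ then has $x<x_0$. Let $F=\{Y\ge j\}$. On $F$ the walk steps up from one of the finitely many accessible points of row $j-1$, so \eqref{eq:visit} gives $P_\theta(F)\le C_0q^{jk}$ for a constant $C_0$.

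Let $\hat p$ be unbiased and $\hat q=1-\hat p$. The complement of $F$ involves finitely many boundary points, so $\E[\hat q\,\ind_{F^c}]=U(q^k)$ for a polynomial $U$. As $q\to0$,
\[
\E[(\hat q-q)\ind_F]=q-U(q^k)-qP_\theta(F)=q-U(0)+O(q^2).
\]
Whether or not $U(0)=0$, this has absolute value at least $q/2$ for small $q$. If $\hat q$ were bounded, it would be $O(q^{jk})=O(q^2)$, which is impossible. Moreover, the Cauchy--Schwarz inequality gives $q^2/4\le C_0q^{jk}\,\MSE_p(\hat p)$ for small $q$.

\emph{Upper bound.} Choose $x_0$ such that $d_x=j$ for $x\ge x_0$, and put $y_x=j$ for these $x$. A path by which the walk reaches $(x_0,j)$ has a non-boundary point in each column $x<x_0$, and the point above it is accessible. So we may choose accessible points $(x,y_x)$ with $y_x\ge1$ for $x<x_0$ as well.

Let $g(\theta)=(1-\theta)^\xi=q$, and define $b_x$ by \eqref{eq:b} for $x<x_0$. The function
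\[
\frac{R_{x_0}(\theta)}{(1-\theta)^j}=(1-\theta)^{\xi-j}-\sum_{i<x_0}b_i\theta^i(1-\theta)^{y_i-j}
\]
is analytic in the unit disc, and its Taylor series has the form $\sum_{x\ge x_0}b_x\theta^x$. This gives an absolutely convergent expansion \eqref{eq:series}, so $T$ in \eqref{eq:est} has mean $q$. For $\alpha>0$ the coefficients of $(1-\theta)^{-\alpha}$ are $O(x^{\alpha-1})$. Each term of the finite sum is a polynomial or has a pole at $1$ of order at most $j-1<j-\xi$. Hence $b_x=O(x^{j-\xi-1})$.

For $x\ge x_0$, the accessible point $(x+1,j)$ can be entered only from $(x,j)$, which is therefore not a boundary point. Thus $I_{x_0}=0$ implies $I_x=0$ for all $x>x_0$. If $I_{x_0}=1$, the walk visits $v_{x_0},\ldots,v_{x_0+G}$ and no later $v_x$, where the run length $G$ has conditional distribution $P(G=m)=t\theta^m$, $m\ge0$. Since $K(v_x)\ge1$,
\[
|T|\le C_1+C_1I_{x_0}(1+G)^{j-\xi}
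\]
for a constant $C_1$. For this geometric distribution,
\[
\E(1+G)^{2j}\le\E[(G+1)\cdots(G+2j)]=(2j)!\,t^{-2j},
\]
and so $\E(1+G)^{2(j-\xi)}\le(2j)!\,t^{-2(j-\xi)}$ by Jensen's inequality. Also $P_\theta(I_{x_0}=1)\le K(v_{x_0})t^j$. Therefore
\[
\E T^2\le C_2(1+t^{2\xi-j})\le2C_2\,q^{2-jk},
\]
where the last step uses $jk\ge2$. The average of $1-T$ over paths is the required estimator. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Parts (i) and (ii) follow from Theorems \ref{thm:exist} and \ref{thm:mom} with $\pi_0=\pi_1=1$.

If $d_\infty=0$, take $v_x=(x,0)$, so that $K(v_x)=1$ and $b_x=h_x$. Then $T=\sum_xh_xI_x$ is unbiased and lies in $[0,1]$, since the $h_x$ are nonnegative and sum to one. Hence \eqref{eq:axis} is proper and has MSE at most one. If $d_\infty\ge1$, Theorem \ref{thm:rate} excludes bounded unbiased estimators. This proves (iv).

For (iii), the only other case with $d_\infty\le2/k$ is $d_\infty=1$ and $k=2$, where Theorem \ref{thm:rate} gives bounded MSE. If $d_\infty>2/k$, there is an integer $j\le d_\infty$ with $jk>2$, and the same theorem shows that the MSE is unbounded. \qed

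\subsection{Proof of Proposition \ref{prop:d}}
We evaluate \eqref{eq:axis}, which has just been shown to be proper and unbiased. Let $[\theta^m]$ denote the coefficient of $\theta^m$, and recall that $1-h(\theta)=(1-\theta)^\xi$. For $\gamma=(n-y,y)$ with $y\ge1$, and $0\le x\le n-y$,
\[
K((x,0),\gamma)=\binom{n-x}{y}=[\theta^{n-y-x}](1-\theta)^{-y-1}.
\]
Hence
\[
1-\hat p(\gamma)=\binom ny^{-1}[\theta^{n-y}](1-\theta)^{\xi-y-1}=\prod_{i=y+1}^n\Big(1-\frac\xi i\Big).
\]
For $\gamma=(m,1)$ with $m\ge n$, the only path consists of $m$ positives followed by a negative. Then
\[
1-\hat p(\gamma)=1-\sum_{x\le m}h_x=[\theta^m](1-\theta)^{\xi-1}=\prod_{i=1}^m\Big(1-\frac\xi i\Big),
\]
and $m=N-1$. \qed

\subsection{Proof of Proposition \ref{prop:e}}
Both plans have $d_\infty=0$, so \eqref{eq:axis} is unbiased.

\emph{Model (c).} The mean of an integrable estimator is $(1-\theta)^c$ times a power series in $\theta$, which gives uniqueness. At the point $(m,c)$, \eqref{eq:axis} satisfies
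\[
h_0+h_m\binom{m+c-1}{m}^{-1}\le\hat p(m,c)\le\sum_{x\le m}h_x,
\]
so $|\hat p(m,c)|^{1/m}\to1/\pi_1$. Since $P_\theta(X=m)^{1/m}\to\theta$, the root test gives the statement on the variance.

\emph{Model (e).} Consider $n$ outcomes containing at most $(1-\pi_1)n$ negatives. The corresponding steps of $Y-(1-\pi_1)N$ have a nonpositive total. The cyclic shift that starts just after their largest partial sum has all partial sums nonpositive, so the plan does not stop along it. The law of $n$ outcomes is invariant under each of the $n$ cyclic shifts. By the union bound,
\[
P_{\pi_1}(N\ge n)\ge\frac1n\,P\{\mathrm{Bin}(n,1-\pi_1)\le(1-\pi_1)n\}.
\]
The last probability tends to $1/2$. By Theorem \ref{thm:mom}, some unbiased estimator has all moments finite, and it remains to prove uniqueness.

The plan can stop only on a negative test, so column $x$ contains the single boundary point $\gamma_x=(x,\ell_x)$, where $\ell_x=\lceil\lambda x+c/\pi_1\rceil$. Let $f$ be the difference of two unbiased estimators, and put
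\[
\Phi(z)=\sum_xf(\gamma_x)K(\gamma_x)z^x(1-z)^{\ell_x}.
\]
This series converges absolutely, with sum zero, at every $r\in(1-\pi_0,\pi_1)$. Since $\ell_x-\lambda x$ is positive and bounded, comparison with $r$ close to $\pi_1$ shows that it converges locally uniformly on the open set
\[
\{z\in\mathbb C:|z|<1,\ |z||1-z|^\lambda<\omega(\pi_1)\}.
\]
This set contains $[0,\pi_1)$, so $\Phi$ vanishes near $0$ by the identity theorem. If $x$ were the least index with $f(\gamma_x)\ne0$, the coefficient of $z^x$ in $\Phi$ would be $f(\gamma_x)K(\gamma_x)\ne0$. Hence $f=0$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Banerjee, P. K. and Sinha, B. K. (1979). Generating an event with probability $p^\alpha$, $\alpha>0$. \emph{Sankhy\=a B} 41, 282--285.

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. New York: Springer.

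Burrows, P. M. (1987). Improved estimation of pathogen transmission rates by group testing. \emph{Phytopathology} 77, 363--365.

DeGroot, M. H. (1959). Unbiased sequential estimation for binomial populations. \emph{Ann. Math. Statist.} 30, 80--101.

Dorfman, R. (1943). The detection of defective members of large populations. \emph{Ann. Math. Statist.} 14, 436--440.

Gibbs, A. J. and Gower, J. C. (1960). The use of a multiple-transfer method in plant virus transmission studies. \emph{Ann. Appl. Biol.} 48, 75--83.

Girshick, M. A., Mosteller, F. and Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. \emph{Ann. Math. Statist.} 17, 13--23.

Gupta, M. K. (1967). Unbiased estimate for $1/p$. \emph{Ann. Inst. Statist. Math.} 19, 413--416.

Haber, G. and Malinovsky, Y. (2020). On the construction of unbiased estimators for the group testing problem. \emph{Sankhy\=a A} 82, 220--241. arXiv:1801.10547.

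Haber, G., Malinovsky, Y. and Albert, P. S. (2018). Sequential estimation in the group testing problem. \emph{Sequential Analysis} 37, 1--17. arXiv:1608.02241.

Hepworth, G. (2019). Bias correction of estimated proportions using inverse binomial group testing. \emph{Aust. N. Z. J. Stat.} 61, 51--60.

Hepworth, G. and Biggerstaff, B. J. (2017). Bias correction in estimating proportions by pooled testing. \emph{J. Agric. Biol. Environ. Stat.} 22, 602--614.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Kerr, J. D. (1971). The probability of disease transmission. \emph{Biometrics} 27, 219--222.

Lehmann, E. L. and Stein, C. (1950). Completeness in the sequential case. \emph{Ann. Math. Statist.} 21, 376--385.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. \emph{Stochastic Process. Appl.} 129, 4366--4384. arXiv:1612.08923.

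Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

Pritchard, N. A. and Tebbs, J. M. (2011). Estimating disease prevalence using inverse binomial pooled testing. \emph{J. Agric. Biol. Environ. Stat.} 16, 70--87.

Sinha, B. K. and Bose, A. (1985). Unbiased sequential estimation of $1/p$: settlement of a conjecture. \emph{Ann. Inst. Statist. Math.} 37, 455--460.

Sinha, B. K. and Sinha, B. K. (1975). Some problems of unbiased sequential binomial estimation. \emph{Ann. Inst. Statist. Math.} 27, 245--258.

Sinha, B. K. and Sinha, B. K. (1992). Unbiased sequential binomial estimation. \emph{IMS Lecture Notes--Monograph Series} 17, 75--85.

Thompson, K. H. (1962). Estimation of the proportion of vectors in a natural population of insects. \emph{Biometrics} 18, 568--578.

\endgroup
\end{document}
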